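\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Greedy}{\operatorname{Greedy}}

\begin{document}

\title[]{A Short Proof of the Greedy Matching Bound\\ for Concave Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ottolini and Steinerberger bounded the cost of greedily matching $n$ red points to $n$ blue points in a metric space when a pair costs $d(x,y)^p$, $0<p<1$. We derive their theorem from one observation: each greedy step lowers the optimal cost of the remaining problem by at least $2-3^p$ times the price of that step. Greedy matching is therefore within a factor $1/(2-3^p)$ of optimal for $p<\log_3 2$. Both the factor and the range are sharp.
\end{abstract}

\subjclass[2020]{90B80, 49Q22, 68W25}
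\keywords{Greedy matching, concave cost, optimal transport}

\maketitle

\section{Introduction}

\subsection{The problem.} Let $X=\{x_1,\dots,x_n\}$ be red points and $Y=\{y_1,\dots,y_n\}$ blue points in a metric space. For $0<p\leq 1$, the cheapest way of pairing them costs
$$ W_p^p(X,Y)=\min_{\pi\in S_n}\sum_{i=1}^n d(x_i,y_{\pi(i)})^p .$$
We write $W_1=W_1^1$. H\"older's inequality, applied to a matching that attains $W_1$, gives
\begin{equation}\label{holder}
W_p^p(X,Y)\leq W_1(X,Y)^p\cdot n^{1-p}.
\end{equation}
The \emph{greedy matching} is built in $n$ steps, each of which pairs off and deletes a closest red--blue pair among the points still present. Ties are broken arbitrarily. If $c_k$ is the length of the $k$-th pair, its cost is
$$\Greedy_p(X,Y)=\sum_{k=1}^n c_k^p.$$
How much is lost by never planning ahead?

\subsection{Earlier results.} For $p=1$ the loss can be large. Reingold and Tarjan \cite{rt} showed, for uncolored points, that the worst ratio of greedy to optimal cost has order $n^{\log_2(3/2)}$. Emek, Langner and Wattenhofer \cite{elw} obtained the same order for stable matchings, including bipartite ones. Concave cost behaves differently: for small $p$, the greedy matching obeys \eqref{holder} up to a constant.

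\begin{known}[Ottolini--Steinerberger \cite{os}] Let $0<p<1$ and $n\geq 2$. In every metric space, with a constant $C_p$ depending only on $p$,
$$ \Greedy_p(X,Y)\leq C_p\cdot W_1(X,Y)^p\cdot
\begin{cases}
n^{1-p} & \mbox{if } 0<p<1/2,\\
\sqrt n\,\log n & \mbox{if } p=1/2,\\
n^{p} & \mbox{if } 1/2<p<1.
\end{cases}$$
\end{known}

Their proof follows the $W_1$-distance between the unmatched points, which may grow as the algorithm runs. An exchange of partners and an averaging argument give a recursion for this growth. Solving the recursion and averaging again bounds each $c_k$, and the resulting series is estimated in three regimes.

\section{Results}

\subsection{Main Result.} We follow $W_p^p$ instead. For $p<\log_3 2$ this quantity \emph{decreases}, and it decreases fast enough to pay for the greedy matching.

\begin{theorem}[Main Result] Let $X,Y$ be sets of $n$ points in a metric space. For $0<p<\log_3 2=0.6309\ldots$,
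\begin{equation}\label{ratio}
\Greedy_p(X,Y)\leq \frac{W_p^p(X,Y)}{2-3^p}.
\end{equation}
Consequently, for every $0<p<1$,
\begin{equation}\label{main}
\Greedy_p(X,Y)\leq 14\cdot W_1(X,Y)^p\cdot n^{\max(p,\,1-p)}.
\end{equation}
\end{theorem}

Inequality \eqref{main} contains all three cases of the Ottolini--Steinerberger theorem, with an absolute constant and without the logarithm. For $p<1/2$, their argument yields the constant $1/(1-2p)+o(1)$. This also follows from \eqref{holder} and \eqref{ratio}, because $3^p\leq 1+2p$.

The proof keeps one ingredient of \cite{os}, the exchange of partners. It needs no averaging, no growth recursion, no bound on individual $c_k$ and no series estimate. The exchange appears earlier as the `flip' of \cite[Section 4]{elw}, together with the length estimate we use. Charging each step to a change in the optimum is a standard way of analyzing greedy algorithms, and related four-point comparisons of concave costs underlie the local matching indicators of Delon, Salomon and Sobolevski \cite{dss}. What we add is the estimate \eqref{step} below. We are not aware of an earlier appearance of \eqref{step} or \eqref{ratio}.

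\subsection{The constant is sharp.} The example of Reingold and Tarjan \cite{rt}, a finite stage of the Cantor set, explains the numbers $2$ and $3$ in \eqref{ratio}.

\begin{proposition} For each $n=2^k$ there are sets $X,Y\subset\mathbb R$ of $n$ points, and a way of breaking ties, such that $W_p^p(X,Y)=W_1(X,Y)=n$ for all $0<p<1$ and
$$\lim_{k\to\infty}\frac{\Greedy_p(X,Y)}{n}=
\begin{cases} 1/(2-3^p) &\mbox{if } p<\log_3 2,\\ \infty &\mbox{if } p\geq \log_3 2.\end{cases}$$
\end{proposition}

In particular, the greedy matching always satisfies \eqref{holder} up to a constant exactly when $p<\log_3 2$.

\subsection{Random points.} By \eqref{ratio}, upper bounds for the optimal matching carry over to the greedy one.

\begin{corollary} Let the $2n$ points of $X$ and $Y$ be independent and uniform in $[0,1]^m$, with the Euclidean distance. If $0<p<\min(m/2,\log_3 2)$, then
$$\mathbb E\,\Greedy_p(X,Y)\leq C_{p,m}\cdot n^{1-p/m}.$$
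\end{corollary}

For $m=1$ this is the rate $n^{1-p}$ for all $p<1/2$, which was conjectured in \cite[Section 2.3]{os} and proved there for $p<1/4$. For Poisson processes on the whole line, a corresponding tail bound is due to Holroyd, Pemantle, Peres and Schramm \cite[Theorem 6]{hpps}.

\section{Proof of Theorem 1}

\begin{proof} Let $(x,y)$ be a closest red--blue pair and $c=d(x,y)$. We claim that
\begin{equation}\label{step}
W_p^p(X,Y)-W_p^p\big(X\setminus\{x\},Y\setminus\{y\}\big)\geq (2-3^p)\,c^p,
\end{equation}
where the empty matching has cost $0$. Take a matching that attains $W_p^p(X,Y)$. If it contains $(x,y)$, deleting this pair saves $c^p\geq(2-3^p)c^p$. Otherwise it contains pairs $(x,y')$ and $(x',y)$, of lengths $a,b\geq c$. Replace them by the single pair $(x',y')$, whose length is at most $a+b+c$ by the triangle inequality. This saves at least
$$ a^p+b^p-(a+b+c)^p .$$
Since the derivative of $t^p$ is decreasing, this expression is nondecreasing in $a$ and in $b$. It is therefore smallest at $a=b=c$, where it equals $(2-3^p)c^p$. This proves \eqref{step}, and adding \eqref{step} over the $n$ greedy steps gives \eqref{ratio}.

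For $p\leq 1/2$ we have $1/(2-3^p)\leq 2+\sqrt3<\sqrt{14}$, so \eqref{holder} and \eqref{ratio} give
$$\Greedy_p(X,Y)\leq \sqrt{14}\cdot W_1(X,Y)^p\cdot n^{1-p}.$$
For $1/2<p<1$ we use $\|\cdot\|_{\ell^{2p}}\leq\|\cdot\|_{\ell^1}$ and the case $p=1/2$:
\[
\sum_{k=1}^n c_k^p\leq\Big(\sum_{k=1}^n c_k^{1/2}\Big)^{2p}\leq \big(14\, n\, W_1(X,Y)\big)^p\leq 14\cdot W_1(X,Y)^p\cdot n^p. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition 1}
\begin{proof} Let $K_0=[0,1]$. Obtain $K_k$ by dilating $K_{k-1}$ by the factor $3$ and removing the open middle third of each interval. Then $K_k$ consists of $n=2^k$ disjoint unit intervals with integer endpoints. Color the left endpoints red and the right endpoints blue. All red--blue distances are at least $1$, and pairing the two ends of each interval shows that $W_p^p=W_1=n$.

For $k\geq1$, the endpoints of the $2^{k-1}$ newly removed gaps form disjoint red--blue pairs of length $1$, so the greedy algorithm may take these first. What remains is the previous configuration dilated by $3$, where we continue in the same way. The ratio $\rho_k=\Greedy_p/2^k$ thus satisfies
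$$\rho_0=1,\qquad \rho_k=\frac12+\frac{3^p}{2}\,\rho_{k-1}.$$
This sequence tends to $1/(2-3^p)$ if $3^p<2$ and to infinity otherwise.
\end{proof}

\subsection{Proof of Corollary 1}
\begin{proof} By \eqref{ratio} it suffices to show $\mathbb E\,W_p^p(X,Y)\leq C_{p,m}\, n^{1-p/m}$ for $p<m/2$. This rate is well known (see Barthe and Bordenave \cite{bb}), and we recall the standard dyadic argument. Choose the integer $L$ with $2^{Lm}\leq n<2^{(L+1)m}$. For $j=L,L-1,\dots,0$ in turn, match as many of the remaining points as possible inside each dyadic cube $Q$ of side $2^{-j}$. By Cauchy--Schwarz, the expected number of red points left after level $j$ is at most
$$\sum_Q \mathbb E\,\big|\#(X\cap Q)-\#(Y\cap Q)\big|\leq 2^{jm}\sqrt{2n\,2^{-jm}}=\sqrt{2n}\;2^{jm/2}.$$
Pairs formed at level $j$ have length at most $\sqrt m\,2^{-j}$. Hence
$$\mathbb E\,W_p^p(X,Y)\leq m^{p/2}\Big(n\,2^{-Lp}+\sqrt{2n}\sum_{j=1}^{L}2^{jm/2}\,2^{-(j-1)p}\Big).$$
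Since $p<m/2$, the geometric sum is at most a constant times $2^{L(m/2-p)}$, and both terms are $O(n^{1-p/m})$.
\end{proof}

\end{document}
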